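# The Limit of Safe Sample Screening for Gaussian Support Vector Machines: A Four-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe sample screening shrinks the training problem of a support vector machine (SVM) by removing samples that are guaranteed not to lie on the margin. The number of margin samples therefore limits every screening test. We study this number for the Gaussian kernel $\exp(-\gamma\|x-x'\|^2)$ and $n$ samples in $\mathbb R^d$ with noisy labels. A natural guess is the numerical rank of the kernel matrix, which is about $\gamma^{d/2}$. We show that the number is polynomially larger. In every dimension, at least a constant times $\min\{\gamma^{2d/3},\,n/\log n\}$ samples survive every safe test. This is the $4/3$ power of the guess, up to the point where it reaches nearly the whole data set. In dimension one we prove a matching upper bound, up to logarithmic factors, and show that a Ball Test of explicit radius attains it.

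## I. Introduction

The solution of an SVM sorts the training samples into three groups: those beyond the margin, those that violate it, and those exactly on it. Ogawa et al. [1], [2] observed that the first two groups are equally dispensable during training, because their dual variables are known constants. Building on safe feature screening [3], they gave tests that identify members of both groups in advance. Further tests were developed in [4], [5].

These works do not say how small the training problem can become. A sample whose dual variable lies strictly between its bounds survives every safe test, so the question is how many such samples there are. The classical theory of sparseness [6], [7] does not answer it. That theory counts margin samples together with margin violators, and the violators alone make up a constant fraction of noisy data.

In this paper we count the margin samples for the Gaussian kernel. We let its parameter $\gamma$ grow polynomially with $n$, as it does in the analysis of learning rates [8], [9]. We prove two results.

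- In every dimension $d$, if the labels are noisy on some cube, then at least $c\min\{\gamma^{2d/3},\,n/\log n\}$ samples cannot be screened out (Theorem 3).
- For $d=1$ and labels that are noisy throughout, at most $O(\gamma^{2/3}\log^4 n)$ samples lie on or extremely near the margin (Theorem 6).

The limit of safe screening is thus determined up to logarithms on the line, and in every dimension when $\gamma\ge n^{3/(2d)}$. For $d\ge2$ and smaller $\gamma$, we do not prove a matching upper bound.

Section II formulates the problem, and §III presents the results. Section IV discusses their consequences and related work, and §V concludes. All proofs are in the appendices.

**Notation.** We put $\lambda=\log n$. The letters $c$ and $B$ denote small and large positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on $d$, the data distribution and the constant $a$ in (3). Throughout, $n$ is sufficiently large. For a signed measure $\beta$, we write $\|\beta\|$ for its total variation and $K*\beta=\int K(\cdot,x)\,d\beta(x)$.

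## II. Support Vector Machine

Let $K(x,x')=\exp(-\gamma\|x-x'\|^2)$, with reproducing kernel Hilbert space $H$. As in [2], the SVM solves

$$
\min_{f\in H}\ \tfrac12\|f\|_H^2+C\sum_{i=1}^n\max\{0,1-y_if(x_i)\}.\tag{1}
$$

Its solution is $f=K*\mu$, where $\mu=\sum_i\alpha_iy_i\delta_{x_i}$ and

$$
0\le\alpha_i\le C,\qquad y_if(x_i)>1\Rightarrow\alpha_i=0,\qquad y_if(x_i)<1\Rightarrow\alpha_i=C.\tag{2}
$$

Define

$$
\mathcal E=\{i:y_if(x_i)=1\},\qquad \mathcal E^\circ=\{i:0<\alpha_i<C\}\subseteq\mathcal E .
$$

The samples are drawn independently from a fixed distribution whose input marginal has no atoms. The inputs are then distinct, and $\alpha$ is unique. A safe test certifies $\alpha_i=0$ or $\alpha_i=C$, so **no safe test removes a member of $\mathcal E^\circ$**.

A cube $Q$ is *noisy with majority label* $\sigma\in\{\pm1\}$ if the joint distribution has densities $p_{+1},p_{-1}$ on $Q$ such that, for some $c_0>0$,

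$$
p_{-\sigma}\ge c_0,\qquad p_\sigma-p_{-\sigma}\ge c_0,\qquad p_\sigma\le1/c_0 .
$$

The parameters depend on $n$. We assume that, for a fixed $a>0$,

$$
n^a\le\gamma\le n^{2/d-a},\qquad C\le n^{1/a},\qquad Cn\gamma^{-d/2}\to\infty.\tag{3}
$$

The last condition excludes a trivial range. For bounded input densities, the threshold $C_{\min}$ of [2], below which every $\alpha_i$ equals $C$, is at least of order $\gamma^{d/2}/n$.

Divide a noisy cube into congruent *cells* of side $\ell\asymp(\lambda/n)^{1/d}$, with a large implied constant. Call the training set *regular* if, in every cell:

- the number of minority samples is at least $c_0n\ell^d/2$;
- the majority samples outnumber them by at least $c_0n\ell^d/2$;
- the total number of samples is at most $4n\ell^d/c_0$.

By Chernoff's bound, with probability $1-o(1)$ the training set is regular and stays regular when any one sample is replaced arbitrarily. We put $T_{\max}=c_1/(\gamma\ell^2)$ for a small constant $c_1$.

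## III. The Limit of Safe Sample Screening

### A. Basic idea

Inside a noisy cube, the hinge loss pulls $f$ toward the constant $\sigma$. We show that $f$ approaches it to within $e^{-cT}$, where $T\approx\gamma^{1/3}$. Convolution with $K$ damps the frequency $\xi$ by $\exp(-\|\xi\|^2/4\gamma)$. To achieve such flatness, the dual variables must cancel the label noise at all frequencies up to about $\sqrt{\gamma T}=\gamma^{2/3}$. This requires one free dual variable per frequency.

The upper bound must show that $f$ is not much flatter than this. We move one sample near the edge of the data and prove that the disturbance reaches every location. At most one of the two resulting solutions can then be excessively flat there.

### B. Flatness

**Lemma 1 (Flatness).** *Let $Q$ be noisy with majority label $\sigma$, and let the training set be regular. Suppose that $Q$ contains the ball of radius $\rho$ about $x_0$, and that*

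$$
\lambda^2\le T\le\min\{(\gamma\rho^2)^{1/3},\,T_{\max}\}.
$$

*Then $f-\sigma$ and its derivatives of orders one and two are at most $e^{-cT}$ in absolute value at $x_0$.*

The lemma is deterministic and assumes nothing about the samples outside $Q$.

### C. Lower bound

Let $Q'$ be the cube concentric with $Q$ and of half its side. Let $\rho$ be a quarter of the side of $Q$, and put $T_0=\min\{(\gamma\rho^2)^{1/3},T_{\max}\}$. We write $\partial_1K(x,\cdot)$ for the derivative in the first coordinate of $x$.

**Lemma 2 (Span).** *Let $V=\operatorname{span}\{K(x_i,\cdot):i\in\mathcal E^\circ\}$. With probability $1-o(1)$, every minority sample $x_j\in Q'$ satisfies*

$$
\operatorname{dist}_H\bigl(\partial_1K(x_j,\cdot),V\bigr)\le e^{-cT_0}.
$$

Only a space of large dimension can approximate all these functions so well.

**Theorem 3 (Lower bound).** *Let $d\ge1$. Suppose that the distribution has a noisy cube and that (3) holds. With probability $1-o(1)$,*

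$$
|\mathcal E^\circ|\ \ge\ c\,\min\{\gamma^{2d/3},\ n/\log n\}.
$$

### D. Upper bound

Now let $d=1$. For $q$-tuples $v,w$ of reals, put $D(v,w)=\det[K(v_i,w_j)]$. The Cauchy–Schwarz inequality gives $D(v,w)^2\le D(v,v)D(w,w)$. We need a reverse inequality with no dependence on $q$.

**Lemma 4.** *If $v$ and $w$ are strictly increasing, then*

$$
D(v,w)^2\ge e^{-2\gamma\|v-w\|^2}D(v,v)\,D(w,w).
$$

The difference of two SVM solutions obeys a sign condition at every sample they share. Together with Lemma 4, this restricts its zeros.

**Lemma 5.** *Let $\beta\ne0$ be a signed measure consisting of at most $n+1$ atoms in $[0,1]$, and let $G=K*\beta$. Suppose that $\beta(\{x\})G(x)\le0$ at all but two atoms. Let the zeros of $G$ cut $[0,1]$ into pieces of lengths $s_j$, and let*

$$
\theta\ \ge\ \gamma\sum_js_j^2+\log\frac{n\|\beta\|}{\sup_{\mathbb R}|G|}.
$$

*Then every subinterval of $[0,1]$ of length at most $\sqrt{\theta/\gamma}$ contains $O(\theta)$ zeros of $G$.*

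The exponent is visible here. For $q$ evenly spaced zeros and a negligible logarithmic term, we have $\theta\approx\gamma/q$. The conclusion then reads $q\lesssim\sqrt{\gamma\theta}$, that is, $q\lesssim\gamma^{2/3}$.

**Theorem 6 (Upper bound).** *Let $d=1$. Suppose that the inputs lie in $[0,1]$, that $[0,1]$ is a finite union of noisy intervals, and that (3) holds. With probability $1-o(1)$, at most $O(\gamma^{2/3}\log^4n)$ samples satisfy*

$$
|y_if(x_i)-1|\le\delta_n,\qquad\text{where }\delta_n=\exp(-\gamma^{1/3}\log^8n).
$$

*In particular,*

$$
c\min\{\gamma^{2/3},\,n/\log n\}\le|\mathcal E^\circ|\le|\mathcal E|\le B\min\{\gamma^{2/3}\log^4n,\,n\}.
$$

Theorem 6 is proved in Appendix B, and the other statements in Appendix A.

## IV. The Limit in Practice

### A. Choice of the kernel parameter

On a bounded domain, truncating a Fourier series approximates the kernel matrix to any inverse polynomial accuracy with rank $O((\gamma\log n)^{d/2})$. Theorem 3 shows that exact screening cannot approach this size. At $\gamma=n^{3/(2d)}$, the numerical rank is about $n^{3/4}$, yet $cn/\log n$ samples must be kept.

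For the usual choice $\gamma\asymp n^{2/(2b+d)}$ under smoothness $b$ [9], the lower bound is of order $\min\{n^{4d/(6b+3d)},\,n/\log n\}$. It is nearly linear as soon as $d\ge6b$.

### B. Ball Tests

The Ball Test [2] takes a ball of radius $r$ containing $f$. Since $K(x,x)=1$, it encloses each $y_if(x_i)$ in an interval of length $2r$. In the setting of Theorem 6, a ball of radius $\delta_n/2$ therefore leaves only $O(\gamma^{2/3}\log^4n)$ samples, which is optimal up to logarithms. By strong convexity, any solution with duality gap at most $\delta_n^2/8$ supplies such a ball.

Flatness also limits the tests used along a regularization path.

**Corollary 7.** *Let the training set be regular on a noisy cube $Q$, and let $C_{\rm ref}$ satisfy (3). If $C/C_{\rm ref}\ge1+e^{-cT_0}$, then Ball Test 1 of [2], with the reference solution at $C_{\rm ref}$, removes no majority sample in $Q'$.*

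### C. Relation with existing approaches

The closest result on SVMs is due to Steinwart [7]. For a fixed Gaussian kernel and suitable regularization, he showed that the fraction of nonzero $\alpha_i$ tends to twice the Bayes risk. That result is at the scale of $n$, and it gives neither a lower bound on $|\mathcal E|$ nor its dependence on $\gamma$.

The exponent $4/3$ has appeared in a different problem. Mattingly et al. [10] and Abbott and Machta [11] predicted that the optimal input of a Gaussian channel with amplitude bound $A$ has order $A^{4/3}$ atoms. Recent preprints on the scalar channel prove the lower bound [12] and treat the asymptotics [13], [14]. The argument of [12] also passes from local flatness of a Gaussian mixture to a count of atoms.

In the channel problem, the atoms are placed freely and are the only atoms of the mixture. An SVM has order $n$ atoms at random locations, and we count only those with unsaturated coefficients. The channel results therefore do not apply. Our lower bound also holds in every dimension without product structure.

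We use several known tools. The complex integral formula for $H$ is from [15], and the weighted estimate in Lemma 1 is in the spirit of Agmon's decay estimates. The description of an SVM's response as a projection underlies the span bound [16]. The last step of Theorem 3 is an inequality of Ingham type. Lemma 4 combines the Karlin–McGregor formula [17] with the approach of Brascamp and Lieb [18] to diffusion kernels.

## V. Conclusion

For Gaussian SVMs with noisy labels, the number of samples that survive safe screening is at least the $4/3$ power of $\gamma^{d/2}$, until it becomes nearly linear in $n$. The exponent is exact on the line. We conjecture that it is exact in every dimension. Our upper bound relies on Descartes' rule of signs, so a proof for $d\ge2$ will need a different idea.

## Appendix A: Proofs

Write $\zeta=x+i\eta\in\mathbb C^d$ and $d\Omega=(2\gamma/\pi)^de^{-4\gamma\|\eta\|^2}dx\,d\eta$. The entire functions in $L^2(\Omega)$ form a Hilbert space whose reproducing kernel extends $K$ [15]. Thus, for such a function $h$ and a finitely supported real measure $\beta$,

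$$
\int h\,d\beta=\int h\,\overline{K*\beta}\,d\Omega .\tag{4}
$$

We also have the elementary bound

$$
|K*\beta(x+i\eta)|\le\|\beta\|e^{\gamma\|\eta\|^2}.\tag{5}
$$

By (3), $\|\mu\|\le Cn=n^{O(1)}$ and $C\ge1/n$. Flipping all labels replaces $f$ by $-f$, so we may take $\sigma=+1$.

**Proof of Lemma 1.** Translate so that $x_0=0$. Put

$$
\kappa=T/\rho^2,\qquad W(\zeta)=\exp\Bigl(-\kappa\sum_j\zeta_j^2\Bigr),\qquad u=f-1,\qquad g=Wu .
$$

Then $c\le\kappa\le\gamma/T^2$. Let $\varepsilon$ denote any quantity of size $O(e^{-cT})$. Since $T\ge\lambda^2$, it absorbs factors $n^{O(1)}$. We bound $\int g\,d\mu$ from both sides.

*Step 1: lower bound.* By (5), $g\in L^2(\Omega)$. Formula (4) gives

$$
\int g\,d\mu=\int(\operatorname{Re}W)|u|^2\,d\Omega+\operatorname{Re}\int g\,d\Omega .
$$

Shifting contours shows that $\int g\,d\Omega=(\gamma/\pi)^{d/2}\int_{\mathbb R^d}g$.

The sign of $\operatorname{Re}W$ is that of $\cos(2\kappa\,x\cdot\eta)$. It is negative only if $\|x\|\|\eta\|\ge\pi/(4\kappa)$, and in that case

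$$
\kappa\|x\|^2+\gamma\|\eta\|^2\ge\tfrac\pi2\sqrt{\gamma/\kappa}\ge T .
$$

By (5), $|W||u|^2e^{-4\gamma\|\eta\|^2}\le n^{O(1)}\exp(-\kappa\|x\|^2-\gamma\|\eta\|^2)$. The region where $\operatorname{Re}W<0$ therefore contributes $\varepsilon$. Writing $\|g\|_1$ for the norm in $L^1(\mathbb R^d)$, we obtain

$$
\int g\,d\mu\ge-(\gamma/\pi)^{d/2}\|g\|_1-\varepsilon.\tag{6}
$$

*Step 2: $g$ is nearly band-limited.* Let $\Lambda=\sqrt{\gamma T}$, so that $\ell\Lambda\le\sqrt{c_1}$. Fix a Schwartz function $\Psi$ whose Fourier transform equals 1 on the unit ball, and put $\Psi_\Lambda(x)=\Lambda^d\Psi(\Lambda x)$.

The function $g$ is a combination of Gaussians with exponents $\kappa$ and $\gamma+\kappa$, and its coefficients have total size at most $Cn+1$. Hence $|\hat g(\xi)|\le n^{O(1)}e^{-\|\xi\|^2/8\gamma}$. It follows that

$$
g-g*\Psi_\Lambda\text{ and its derivatives up to order two are uniformly }\varepsilon.\tag{7}
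$$

Summing over the cells $I$ gives $\sum_I\ell^d\sup_{x\in I}\|\nabla\Psi_\Lambda(x-t)\|=O(\Lambda)$, uniformly in $t$. Consequently the oscillations of $g$ satisfy

$$
\sum_I\ell^d\operatorname{osc}_Ig\le O(\ell\Lambda)\|g\|_1+\varepsilon.\tag{8}
$$

*Step 3: upper bound.* By (2), a positive sample contributes $-C\max\{-g(x_i),0\}$ to $\int g\,d\mu$. A negative sample contributes at most $-Cg(x_i)$, because $\alpha_i<C$ forces $g(x_i)<0$.

Suppose that $g$ were a constant $g_I$ on a cell with $N^+$ positive and $N^-$ negative samples. That cell would contribute at most $-C\min\{N^-,N^+-N^-\}|g_I|$. By regularity, the samples in $Q$ thus contribute at most

$$
-cCn\int_Q|g|+O(Cn)\sum_I\ell^d\operatorname{osc}_Ig .
$$

Since $\kappa\rho^2=T$, the samples outside $Q$ contribute $\varepsilon$, and $\int_{\mathbb R^d\setminus Q}|g|=\varepsilon$. For small $c_1$, (8) now gives

$$
\int g\,d\mu\le-cCn\|g\|_1+\varepsilon .
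$$

Comparing with (6) and using $Cn\gamma^{-d/2}\to\infty$, we get $\|g\|_1=\varepsilon$. By (7), $g$ and its first two derivatives at 0 are $\varepsilon$. The same then holds for $u=g/W$. ∎

**Proof of Lemma 2.** Fix $j$. Fix the other samples so that the training set is regular for every value of sample $j$. Give that sample the label $-1$, and move it along a chord $x(t)=x(0)+te_1$ of $Q'$ that contains no other input. Let $f_t$, $\alpha(t)$ and $V_t$ be the resulting objects.

The Gram matrix is smooth in $t$ and uniformly positive definite, so $\alpha(t)$ is Lipschitz. Lemma 1 gives $\alpha_j(t)=C$. At a point of differentiability, every coordinate of $\alpha$ that equals $0$ or $C$ has derivative zero. Therefore

$$
\dot f_t\in-C\,\partial_1K(x(t),\cdot)+V_t .
$$

A member of $\mathcal E^\circ$ stays on the margin for nearby $t$, so $\dot f_t\perp V_t$. Let $\delta(t)$ be the distance in the lemma. Then

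$$
C\delta(t)^2=-\partial_1\dot f_t(x(t))=\partial_1^2f_t(x(t))-\frac{d}{dt}\bigl[\partial_1f_t(x(t))\bigr].
$$

Integrating and applying Lemma 1 gives $\int\delta(t)^2dt\le e^{-cT_0}$.

Now integrate over the chords and use the bound on the density. Markov's inequality and a union bound over $j$ prove the lemma with a smaller $c$. ∎

**Proof of Theorem 3.** Fix a smooth probability density $\chi$ supported in the unit ball about $2e_1$. Let $b=c_4\sqrt{\gamma T_0}$ with $c_4$ small, and let $r=B/b$ with $B$ large. Then $\ell\le r=o(1)$. By regularity, $Q'$ contains an $r$-separated set $X$ of at least $cr^{-d}$ minority samples.

The Fourier transform of $\chi$ decays rapidly. By diagonal dominance, for every unit vector $(a_x)_{x\in X}$,

$$
\int\Bigl|\sum_xa_xe^{ib\,\xi\cdot x}\Bigr|^2\chi(\xi)\,d\xi\ge\tfrac12 .
$$

It follows that

$$
\Bigl\|\sum_xa_x\partial_1K(x,\cdot)\Bigr\|_H^2
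=(4\pi\gamma)^{-d/2}\int\xi_1^2e^{-\|\xi\|^2/4\gamma}\Bigl|\sum_xa_xe^{i\xi\cdot x}\Bigr|^2d\xi
\ge c\gamma^{-d/2}e^{-9c_4^2T_0/4}.
$$

If $\dim V<|X|$, some such combination is orthogonal to $V$. By Lemma 2, its squared norm is at most $ne^{-2cT_0}$. This is a contradiction when $c_4$ is small. Hence

$$
|\mathcal E^\circ|\ge c(\gamma T_0)^{d/2}\ge c\min\{\gamma^{2d/3},\,n/\log n\}.\qquad∎
$$

**Proof of Lemma 4.** Let $\mathcal W=\{v\in\mathbb R^q:v_1<\dots<v_q\}$. By the Karlin–McGregor formula [17],

$$
D(v,w)=e^{-\gamma\|v-w\|^2}p(v,w),
$$

where $p(v,w)$ is the probability that a Brownian bridge from $v$ to $w$ stays in $\mathcal W$. The bridge has duration 1 and variance parameter $1/(2\gamma)$.

Fix an integer $m$, put $\tau=2\gamma m$, and define

$$
h_1(v,w)=e^{-\tau\|v-w\|^2/2},\qquad h_{j+1}(v,w)=\int_{\mathcal W}h_1(v,x)h_j(x,w)\,dx .
$$

We claim that

$$
-\nabla_v^2\log h_j\succeq(\tau/j)I,\qquad\|\nabla_v\nabla_w\log h_j\|_{\rm op}\le\tau/j .
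$$

This is clear for $j=1$. Assume it for $j$, and let $x$ have density proportional to $h_1(v,x)h_j(x,w)$ on the convex set $\mathcal W$. The negative logarithm of this density has Hessian at least $(\tau+\tau/j)I$. By the Brascamp–Lieb inequality [18], every $L$-Lipschitz function of $x$ has variance at most $L^2/(\tau+\tau/j)$. Differentiation gives

$$
-\nabla_v^2\log h_{j+1}=\tau I-\tau^2\operatorname{Cov}(x),\qquad
\nabla_v\nabla_w\log h_{j+1}=\operatorname{Cov}\bigl(\tau x,\nabla_w\log h_j(x,w)\bigr).
$$

The variance bound and Cauchy–Schwarz yield both claims with $\tau/(j+1)$.

Integrating the mixed derivative of $\log h_m$ along the segment from $v$ to $w$ in both arguments gives

$$
h_m(v,v)h_m(w,w)\le e^{2\gamma\|v-w\|^2}h_m(v,w)^2 .
$$

Up to a constant factor, $h_m(v,w)$ is $e^{-\gamma\|v-w\|^2}$ times the probability that the bridge lies in $\mathcal W$ at all times $j/m$. A bridge that touches a wall almost surely crosses it, so this probability tends to $p(v,w)$. Letting $m\to\infty$ proves the lemma. ∎

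**Proof of Lemma 5.** Zeros are counted with multiplicity. We use Descartes' rule for exponential sums [19, Part V, Problem 77]. It implies that, for a finitely supported $\beta'\ne0$, the function $K*\beta'$ has at most as many real zeros as $\beta'$ has sign changes.

Let $z_1\le\dots\le z_q$ be the zeros of $G$ in $[0,1]$, and put $\Delta=\gamma\sum_js_j^2$. We may assume $q\ge1$.

*Step 1: zeros track sign changes.* For an interval $I$, let $Z(I)$ count the zeros of $G$ in $I$, and let $N(I)$ count the sign changes of $\beta$ in $I$.

A nonzero analytic function that weakly alternates in sign at $k+1$ points has at least $k$ zeros in their convex hull. Otherwise, factor out the polynomial formed by its zeros there. That polynomial weakly alternates and has a vanishing $k$th divided difference, so it vanishes at all $k+1$ points, which is impossible.

Deleting the two exceptional atoms removes at most four sign changes. Hence $Z(I)\ge N(I)-4$. We apply this to $[0,x]$ and $(x,1]$, and use Descartes' rule for the total. This gives

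$$
|Z([0,x])-N([0,x])|\le5,\qquad q\ge N([0,1])-4.\tag{9}
$$

*Step 2: reduction to $q+1$ atoms.* Consider the measures $\beta'$ obtained by multiplying the atoms of $\beta$ by nonnegative numbers, subject to $K*\beta'$ vanishing at $z_1,\dots,z_q$. They form a cone cut out of an orthant by $q$ linear equations. Its extreme elements have at most $q+1$ atoms. By Descartes' rule, they have exactly $q+1$ atoms, with alternating signs.

The measure $\beta$ is a sum of at most $n+1$ extreme elements. One of them, $\beta'$, satisfies

$$
\|\beta'\|\le\|\beta\|,\qquad\sup|K*\beta'|\ge\sup|G|/(n+1).
$$

Let $t=(t_0<\dots<t_q)$ list its atoms. Their signs alternate, and $q\ge N([0,1])-4$. So the number of them in $[0,x]$ differs from $N([0,x])$ by at most 4. By (9), it differs from $Z([0,x])$ by at most 9.

Let $t^{(k)}$ be $t$ with $t_k$ deleted. Put $z_i=0$ for $i\le0$ and $z_i=1$ for $i>q$. The $i$th entry of $t^{(k)}$ then lies in $[z_{i-11},z_{i+11}]$. Therefore

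$$
\gamma\|t^{(k)}-z\|^2=O(\Delta)\quad\text{for every }k.\tag{10}
$$

*Step 3: conditioning of the Gram matrix.* First suppose that the $z_i$ are distinct. By Cramer's rule, after rescaling $\beta'$,

$$
|\beta'(\{t_k\})|=D(z,t^{(k)}),\qquad|K*\beta'(x)|=|D((x,z),t)| .
$$

By Cauchy–Schwarz and $K(x,x)=1$, we have $|K*\beta'(x)|^2\le D(z,z)D(t,t)$. Lemma 4 and (10) give

$$
|\beta'(\{t_k\})|^2\ge e^{-O(\Delta)}D(z,z)D(t^{(k)},t^{(k)}).
$$

Let $\Gamma=[K(t_i,t_j)]$, so that $(\Gamma^{-1})_{kk}=D(t^{(k)},t^{(k)})/D(t,t)$. We obtain the scale-invariant inequality

$$
(\Gamma^{-1})_{kk}\,|K*\beta'(x)|^2\le e^{O(\Delta)}|\beta'(\{t_k\})|^2 .
$$

It extends to multiple zeros by continuity. Indeed, with $t$ fixed and the equations written as divided differences, the system has rank $q$ and depends continuously on $z$.

Summing over $k$ gives $\operatorname{tr}\Gamma^{-1}\le e^{O(\theta)}$. The least eigenvalue of $\Gamma$ is thus at least $e^{-O(\theta)}$.

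*Step 4: counting.* On an interval of length $\sqrt{\theta/\gamma}$, keep the first $p=\lceil B\theta\rceil$ terms of the Taylor series of $e^{-\gamma(x-x')^2}$. The resulting kernel has rank at most $2p-1$, and the error is at most $\theta^p/p!\le e^{-p}$.

If the interval contained $2p$ of the $t_k$, then $\Gamma$ would have an eigenvalue at most $2pe^{-p}$. This contradicts Step 3 for large $B$. The interval therefore contains $O(\theta)$ of the $t_k$, and by Step 2 it contains $O(\theta)$ zeros. ∎

**Proof of Corollary 7.** Let $f$ be the reference solution, and put $\tau=(C-C_{\rm ref})/(2C_{\rm ref})$. Ball Test 1 removes sample $i$ only if 1 lies outside the interval with endpoints $(1+\tau)y_if(x_i)\pm\tau\|f\|_H$.

By Lemma 1, $|f-1|\le\varepsilon=e^{-cT_0}$ on $Q'$. Evaluating $f$ at two opposite corners of $Q'$ gives $\|f\|_H\ge\sqrt2-o(1)$. For a majority sample in $Q'$, the interval therefore contains 1 whenever $\tau\ge3\varepsilon$. Decreasing $c$ gives the statement. ∎

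## Appendix B: Proof of Theorem 6

We may assume $\gamma^{2/3}\le c_3n/\lambda^4$ for a small $c_3$, since otherwise the upper bound is trivial. In particular, $\gamma^{1/3}\le T_{\max}$.

Merge adjacent intervals that have the same majority label, and let the first interval have label $+1$. Let $\ell$ be the largest cell side. Write $\sigma(x)$ for the majority label at $x$, and $\rho(x)$ for the distance from $x$ to the nearest interval endpoint. Define $\rho_0$ by $\gamma\rho_0^2=\lambda^9$. The *bulk* is the set $\{x\in[0,1]:\rho(x)\ge\rho_0\}$.

### 1) Measuring flatness

Let $U=n(Cn+1)$. For $u=f\pm1$, define

$$
T_u(x)=\min_{t\in\mathbb R}\Bigl\{\tfrac\gamma2(x-t)^2+\log\frac U{|u(t)|}\Bigr\}.
$$

Then $T_u\ge\lambda$, and $\sqrt{T_u}$ is Lipschitz with constant $\sqrt{\gamma/2}$. For a regular training set and $x$ in the bulk,

$$
c\,(\gamma\rho(x)^2)^{1/3}\le T_{f-\sigma(x)}(x)\le4\gamma\rho(x)^2 .\tag{11}
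$$

For the lower bound, apply Lemma 1 when $|t-x|\le\rho(x)/2$, and use the quadratic term otherwise. For the upper bound, take $t$ at distance $\rho_0$ beyond the nearest endpoint, where $f(t)$ is close to $0$ or to $-\sigma(x)$. Taking $t=-\rho_0$ also gives

$$
T_{f\pm1}(\rho_0)\le4\lambda^9.\tag{12}
$$

**Lemma 8.** *Let $T_u(x)\le T\le\gamma$ and $Y=\sqrt{T/\gamma}$. Then $u$ has $O(T)$ distinct zeros in $[x-Y,x+Y]$. Moreover, any $n^{-3}$-separated subset of this interval has only $O(T)$ points at which $|u|\le e^{-BT\lambda}$.*

*Proof.* There is a point $t_0$ with $|t_0-x|\le\sqrt2\,Y$ and $|u(t_0)|\ge Ue^{-T}$. Interpolate $u$ by a polynomial at $m=\lceil120T\rceil$ points of the interval. We use Hermite's remainder formula on the circle of radius $9Y$ about $t_0$. By (5), the error at $t_0$ is at most $Ue^{81T}2^{-m}\le Ue^{-T}/2$.

Hence $u$ cannot vanish at all $m$ points. If the points are $n^{-3}$-separated, each Lagrange polynomial is at most $(3n^3)^m$ in absolute value at $t_0$. Then $|u|\ge e^{-O(T\lambda)}$ at one of the points. ∎

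### 2) Local balance

Fix a real Schwartz function $\psi$ with spectrum in $[-1,1]$, $\psi(0)=0$ and $\psi'(0)=1$. For integers $\Lambda\ge\sqrt\gamma$ and $M\ge1$, put

$$
\omega(v)=\Bigl(\frac{\sin(v/M)}{v/M}\Bigr)^{2M}e^{-\gamma v^2/2\Lambda^2},\qquad
\chi_t(x)=\omega(\Lambda(x-t)),\qquad
\varphi_t(x)=(\psi\omega)(\Lambda(x-t)).
$$

Both $\chi_t$ and $\varphi_t$ are $O(4^{-M})$ when $|x-t|\ge2M/\Lambda$. Each is a superposition, with bounded total weight, of the functions $e^{i\xi(x-t)-\gamma(x-t)^2/2}$ with $|\xi|\le3\Lambda$. A Gaussian integral gives

$$
e^{i\xi x-\gamma x^2/2}=\sqrt{2\gamma/\pi}\;e^{\xi^2/2\gamma}\int K(x,v)\,e^{2i\xi v-\gamma v^2}\,dv .
$$

Put $\nu=\mu-\sqrt{\gamma/\pi}\,dx$, so that $K*\nu=f-1$. The definition of $T_{f-1}$ yields

$$
\Bigl|\int\chi_t\,d\nu\Bigr|+\Bigl|\int\varphi_t\,d\nu\Bigr|\le O(U)\exp\Bigl(\frac{9\Lambda^2}{2\gamma}-T_{f-1}(t)\Bigr).\tag{13}
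$$

The next lemma shows that simple patterns of saturated dual variables cannot achieve this balance. We state it for majority label $+1$; the other case is symmetric. A *run* is a set of positive samples that are consecutive in the left-to-right order of the positive samples.

**Lemma 9.** *There is a constant $c_2>0$ such that the following holds with probability $1-o(1)$. Let $\sqrt\gamma\le\Lambda\le c_2/\ell$ and $M\ge\lambda^2$ be integers. Let $I$ be an interval of length at least $2M/\Lambda$ inside a noisy interval with majority label $+1$. Let $A$ be a union of at most $cM^2/\lambda$ runs. Then, for some $t\in I$,*

$$
\Bigl|\sum_{i\in A}\varphi_t(x_i)-\sum_{j:\,y_j=-1}\varphi_t(x_j)-\frac{\sqrt{\gamma/\pi}}C\int\varphi_t\Bigr|>e^{-M}.\tag{14}
$$

*Proof.* We have $\omega(0)=1$, $|\omega|\le1$ and $|\omega'|\le3$. Thus $(\psi\omega)'\ge1/2$ on $[-c_2,c_2]$ for small $c_2$, and $(\psi\omega)'(v)=O(v^{-2})$.

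Let $B_1$ be a large constant. Choose $M'=\lfloor M/B_1\rfloor$ consecutive points $t_k$ of the grid $(B_1/\Lambda)\mathbb Z$ in the middle half of $I$, and put $I_k=[t_k-c_2/\Lambda,\,t_k+c_2/\Lambda]$. In a regular training set, each $I_k$ contains a negative sample. Let $v_k$ be the position of the one with the lowest index.

Condition on these indices and on everything except the $v_k$. The $v_k$ are then independent, with densities $O(\Lambda)$. On $\prod_kI_k$, consider the map

$$
(v_k)_k\mapsto\Bigl(\sum_k\varphi_{t_j}(v_k)\Bigr)_j .
$$

Its Jacobian has diagonal entries at least $\Lambda/2$, and off-diagonal absolute row sums at most $\Lambda/4$. So it expands sup-norm distances by a factor of at least $\Lambda/4$. For fixed $A$, the probability that (14) fails at every $t_j$ is therefore at most $(Be^{-M})^{M'}\le e^{-c'M^2}$.

There are $n^{O(1)}$ choices of $(\Lambda,M,t_1)$, and at most $(n+1)^{2m}$ unions of at most $m$ runs. A union bound finishes the proof if $c$ is small. ∎

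### 3) Moving one sample

The *probe* is the negative sample of lowest index in $[\rho_0,2\rho_0]$. Call its position $x_*$. A training set is *good* if:

- it is regular and its inputs are $n^{-3}$-separated;
- it satisfies Lemma 9 and its symmetric counterpart;
- $|f(x_*)-1|>\exp(-\lambda^{11})$.

The training set is good with probability $1-o(1)$. Only the last condition needs an argument. By (12) and Lemma 8, it fails at no more than $O(\lambda^9)$ samples in $[\rho_0,2\rho_0]$. By exchangeability, the probe is uniform among the negative samples there, and there are at least $cn\rho_0\ge n^{1/4}$ of them.

**Lemma 10.** *Let two good training sets differ only in the position of the probe, with $|x_*-x_*'|\ge n^{-3}$. Let $f$ and $f'$ be their solutions. Then, for every $x$ in the bulk,*

$$
T(x):=\min\{T_{f-\sigma(x)}(x),\,T_{f'-\sigma(x)}(x)\}=O(\gamma^{1/3}\lambda^6).
$$

*Proof.* Put $\beta=\mu-\mu'$ and $G=f-f'=K*\beta$. By (2), $\beta(\{x_i\})G(x_i)\le0$ at every shared sample. By Lemma 1, $\beta(\{x_*\})=-C$. We estimate the two terms of $\theta$ in Lemma 5.

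*Step 1: $\sup|G|>\delta$, where $\delta=\exp(-\gamma^{1/3})$.* Suppose not. By (2), every shared sample that carries an atom of $\beta$ then satisfies $|f(x_i)-y_i|\le\delta$.

Let $P$ be the monic polynomial whose roots are $x_*'$ and the samples in $[0,\rho_0]$ at which $|f+1|\le\delta$. Its degree is $O(\lambda^9)$, by (12) and Lemma 8. Put

$$
h(\zeta)=(f(\zeta)-1)\,P(\zeta)\,e^{-\gamma\zeta^2/2}.
$$

Then $|h(x_*)|\ge\exp(-\lambda^{12})$.

At every other atom of $\beta$ we have $|h|\le\delta$. This is immediate at positive samples and at $x_*'$. By Lemma 1, a negative sample with $|f+1|\le\delta$ is either a root of $P$ or lies at distance at least $c$ from the origin. In the latter case, $|h|\le Ue^{-c\gamma}$.

Hence $|\int h\,d\beta|\ge C\exp(-\lambda^{12})-2Cn\delta$. On the other hand, (5) gives $\|h\|_{L^2(\Omega)}=O(U)$, and $\|G\|_{L^2(\Omega)}^2=\int G\,d\beta\le2Cn\delta$. By (4), $|\int h\,d\beta|\le n^{O(1)}\sqrt\delta$. These two bounds contradict each other because $\gamma\ge n^a$.

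*Step 2: the zeros of $G$ leave no long gaps.* Fix $x$ in the bulk, and put

$$
T=T(x),\qquad J=\Bigl[x-\tfrac14\sqrt{T/\gamma},\ x+\tfrac14\sqrt{T/\gamma}\Bigr],\qquad
\Lambda=\Bigl\lfloor\min\Bigl\{\tfrac1{10}\sqrt{\gamma T},\ c_2/\ell\Bigr\}\Bigr\rfloor .
$$

By (11), $J$ lies within distance $\rho(x)/2$ of $x$. We also have

$$
\Lambda\ge c\gamma^{2/3}\rho(x)^{1/3}\ge\sqrt\gamma,\qquad\Lambda|J|\ge c\lambda^3 .\tag{15}
$$

We claim that the zeros of $G$ cut $J$ into pieces whose lengths satisfy

$$
\sum s^2=O(\lambda^2|J|/\Lambda).\tag{16}
$$

By symmetry, assume for this step that $\sigma(x)=+1$ and that $f$ attains the minimum defining $T$. Cut $J$ at $x_*$ and $x_*'$ as well. This changes the sum by a factor of at most 3.

For a piece of length $s$, put $M=\lfloor s\Lambda/10\rfloor$. The pieces with $M<\lambda^2$ contribute $O(\lambda^2|J|/\Lambda)$ in total.

Consider a piece with $M\ge\lambda^2$. Let $I_1$ and $I_2$ consist of its points at distance at least $2M/\Lambda$ and $4M/\Lambda$, respectively, from its ends. We have $M\le T/200$. By the Lipschitz property, both $T_{f-1}$ and $T_{f'-1}$ are at least $T/2$ on $J$. So for $t\in J$, the right side of (13) is at most $n^{O(1)}4^{-M}$ for both training sets.

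Inside the piece, $G$ has constant sign, so all atoms of $\beta$ there have the same sign. Testing $\beta$ with the nonnegative function $\chi_{x_i}$ gives

$$
|\alpha_i-\alpha_i'|\le n^{O(1)}4^{-M}\qquad\text{for }x_i\in I_1.
$$

Let $x_i\in I_1$ be a positive sample. If $f(x_i)\ne1$, then $\alpha_i$ is $0$ or $C$, according to the sign of $f(x_i)-1$. If $f(x_i)=1$, then $\alpha_i'$ is $0$ or $C$, according to the sign of $G$. Thus, on the positive samples of $I_1$, $\alpha$ is within $n^{O(1)}4^{-M}$ of $C\mathbf 1_A$. Here $A$ consists either of those with $f<1$ or of those with $f\le1$.

Let $m$ be the smaller of the number of zeros of $f-1$ and the number of samples in the piece. Then $A$ is a union of at most $m+1$ runs. The negative samples in $I_1$ have $\alpha_j=C$, by Lemma 1.

Applying (13) to $\varphi_t$ now shows that the left side of (14) is at most $n^{O(1)}4^{-M}\le e^{-M}$ for all $t\in I_2$. Lemma 9 forces $m+1>cM^2/\lambda$. Since $M\ge\lambda^2$, this gives

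$$
s^2=O(\lambda m/\Lambda^2).
$$

It remains to sum $m$ over the pieces. If the first term attains the minimum in $\Lambda$, Lemma 8 bounds the sum by $O(T)=O(\Lambda|J|)$. Otherwise, regularity bounds it by $O(n|J|)=O(\lambda\Lambda|J|)$. This proves (16).

*Step 3: summing the gaps.* Let $s(t)$ be the length of the zero-free piece of $[0,1]$ that contains $t$, so that $\sum_js_j^2=\int_0^1s(t)\,dt$. By (15) and (16), every piece of $J$ has length $o(|J|)$. Hence, on the middle half $J'$ of $J$,

$$
\int_{J'}s(t)\,dt=O(\lambda^2|J|/\Lambda)=O(\lambda^2\gamma^{-2/3})\int_{J'}\rho(t)^{-1/3}dt .
$$

Cover the bulk by finitely many such intervals $J'$, with overlap at most two. Outside the bulk, $s(t)\le3\rho_0$, because the intervals $J$ at the ends of the bulk contain zeros on both sides of their centers. Therefore

$$
\gamma\sum_js_j^2=O(\gamma^{1/3}\lambda^2+\lambda^9)=O(\gamma^{1/3}\lambda^2).
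$$

*Step 4: conclusion.* By Steps 1 and 3, Lemma 5 applies with $\theta=B\gamma^{1/3}\lambda^2$. If $T(x)\le\theta$, we are done.

Otherwise, Lemma 5 shows that $J$ has $O(|J|\sqrt{\gamma\theta})$ pieces. By (16) and Cauchy–Schwarz, it has at least $c|J|\Lambda/\lambda^2$ pieces. Thus $\Lambda=O(\gamma^{2/3}\lambda^3)$.

For small $c_3$, this is less than $c_2/(2\ell)$. Hence $\Lambda=\lfloor\sqrt{\gamma T}/10\rfloor$, and $T=O(\gamma^{1/3}\lambda^6)$. ∎

### 4) Completion of the proof

Let $T_*=B\gamma^{1/3}\lambda^6$ be the bound in Lemma 10, and fix $x$ in the bulk. Condition on the index of the probe and on everything except its position. By Lemma 10, the positions for which the training set is good and $T_{f-\sigma(x)}(x)>T_*$ form a set of diameter at most $n^{-3}$. This set has conditional probability $O(n^{-3}/\rho_0)$.

Take a union bound over a $\gamma^{-1/2}$-net of the bulk. The total probability is $O(\gamma n^{-3})=o(1)$. So, with probability $1-o(1)$, the training set is good and $T_{f-\sigma(x)}(x)\le T_*$ at every net point.

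At those points, Lemma 1 also gives $T_{f+\sigma(x)}(x)=O(\lambda)$. Every point of $[0,1]$ is within $2\rho_0$ of the net. The Lipschitz property therefore yields $T_{f\pm1}\le2T_*$ throughout $[0,1]$.

Finally, apply Lemma 8 with $T=2T_*$ to $O(\sqrt{\gamma/T_*})$ intervals covering $[0,1]$. Since $\delta_n\le e^{-2BT_*\lambda}$, the number of samples with $|f(x_i)\pm1|\le\delta_n$ is

$$
O(\sqrt{\gamma T_*})=O(\gamma^{2/3}\lambda^3).
$$

This proves the upper bound. The lower bound is Theorem 3. ∎

## References

[1] K. Ogawa, Y. Suzuki and I. Takeuchi, "Safe screening of non-support vectors in pathwise SVM computation," *ICML*, 2013.

[2] K. Ogawa, Y. Suzuki, S. Suzumura and I. Takeuchi, "Safe sample screening for support vector machines," arXiv:1401.6740, 2014.

[3] L. El Ghaoui, V. Viallon and T. Rabbani, "Safe feature elimination in sparse supervised learning," *Pacific J. Optim.*, vol. 8, 2012.

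[4] J. Wang, P. Wonka and J. Ye, "Scaling SVM and least absolute deviations via exact data reduction," *ICML*, 2014.

[5] A. Shibagaki, M. Karasuyama, K. Hatano and I. Takeuchi, "Simultaneous safe screening of features and samples in doubly sparse modeling," *ICML*, 2016.

[6] I. Steinwart, "Sparseness of support vector machines," *J. Mach. Learn. Res.*, vol. 4, pp. 1071–1105, 2003.

[7] I. Steinwart, "Sparseness of support vector machines—some asymptotically sharp bounds," *NIPS*, 2003.

[8] I. Steinwart and C. Scovel, "Fast rates for support vector machines using Gaussian kernels," *Ann. Statist.*, vol. 35, 2007.

[9] M. Eberts and I. Steinwart, "Optimal regression rates for SVMs using Gaussian kernels," *Electron. J. Statist.*, vol. 7, 2013.

[10] H. H. Mattingly, M. K. Transtrum, M. C. Abbott and B. B. Machta, "Maximizing the information learned from finite data selects a simple model," *PNAS*, vol. 115, 2018.

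[11] M. C. Abbott and B. B. Machta, "A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit," *J. Stat. Phys.*, 2019.

[12] I. M. T. H. Firdaus, L. Barletta and A. Dytso, "An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel," arXiv:2612.01667, 2026.

[13] "Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow," arXiv:2612.10235, 2026.

[14] "Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel," arXiv:2612.08808, 2026.

[15] I. Steinwart, D. Hush and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[16] V. Vapnik and O. Chapelle, "Bounds on error expectation for support vector machines," *Neural Comput.*, vol. 12, 2000.

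[17] S. Karlin and J. McGregor, "Coincidence probabilities," *Pacific J. Math.*, vol. 9, 1959.

[18] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[19] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*. Springer, 1976.
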